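# A Direct Proof of the Convergence of Uniformly Separated Ritz Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $AX=XL$, where $A$ is a complex square matrix and $X$ has orthonormal columns. From a subspace $\mathcal W$, the Rayleigh–Ritz method extracts an approximation $(N,\tilde X)$ to $(L,X)$. Suppose that the sine $\epsilon$ of the angle between $X$ and $\mathcal W$ tends to zero, and that $N$ is formed from the Ritz values that approach the eigenvalues of $L$. Jia and Stewart proved that, under their uniform separation condition, $(N,\tilde X)$ then converges to $(L,X)$ up to a unitary change of basis, with error $O(\epsilon)$. We prove this theorem, including its first-order error bound, by forward substitution in one linear equation. The proof uses only the Schur and singular value decompositions, and no perturbation theorem for eigenvalues or eigenspaces. The eigenvalues of $L$ may be multiple or defective.

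## 1. Introduction

An iterative eigensolver for a large matrix $A$ usually has two parts. The first builds a subspace $\mathcal W$ that nearly contains the wanted eigenspace. The second looks inside $\mathcal W$ for an approximation to a pair $(L,X)$, where $X$ is a basis of that eigenspace and $AX=XL$. The usual choice for the second part is the Rayleigh–Ritz method:

$$
\begin{array}{ll}
1.&\text{Form } B=W^HAW,\text{ with } W \text{ an orthonormal basis of }\mathcal W.\\
2.&\text{Solve } BZ=ZN,\ Z^HZ=I,\text{ with the eigenvalues of } N \text{ near those of } L.\\
3.&\text{Return the Ritz pair } (N,\tilde X)=(N,WZ).
\end{array}
\tag{1.1}
$$

The eigenvalues of $B$ are the Ritz values. Those not selected in step 2 are the eigenvalues of a complementary block $C$.

A good subspace need not produce a good Ritz pair (for examples see [7, §2]). The basic positive result is that of Jia and Stewart [5, Theorem 5.2 and Corollary 5.3]. Suppose the deviation $\epsilon$ of $X$ from $\mathcal W$ tends to zero, the eigenvalues of $N$ tend to those of $L$, and the separation $\operatorname{sep}(N,C)$ stays away from zero. Then, in suitable bases, the Ritz pairs converge to $(L,X)$ with error $O(\epsilon)$.

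Their proof constructs a matrix $B+E$ whose spectrum contains that of $L$. It applies the perturbation theorem for invariant subspaces [9, Theorem V.2.7], which rests on solving a quadratic matrix equation. It then identifies the perturbed subspace by means of Elsner's theorem and the fact that a simple eigenspace is determined by its eigenvalues. The recent extension to nonlinear problems by Jia and Liu [4] follows a similar plan, with a Newton–Kantorovich theorem as the perturbation result.

The work closest to ours is Stewart's generalization [8] of a theorem of Saad [6]. He gives a short proof of a bound on the error in the Ritz space, but the bound involves $\operatorname{sep}(L,C)$ instead of the computable $\operatorname{sep}(N,C)$. For a single eigenvector this is enough, since $N$ and $L$ are then nearby numbers. For blocks, replacing $N$ by $L$ through the continuity of sep requires the convergence of $N$, which is part of what is to be proved. Convergence of the eigenvalues does not by itself imply it: a zero matrix and a nilpotent Jordan block have the same spectrum.

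Our observation is that the two blocks need not be compared. If $X$ consists of Schur vectors, its columns can be treated one at a time, and each step involves only one eigenvalue of $L$. The argument for a single eigenvector can therefore be repeated, once for each column.

Section 2 records the one fact about sep that this requires, and Section 3 derives the equations for the error. Section 4 shows that suitable Ritz values are always available. The convergence theorem is proved in Section 5, and Section 6 compares the argument with the alternatives.

## 2. Preliminaries

Matrices are complex, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Lambda(\cdot)$ is the spectrum. If $X$ and $W$ have orthonormal columns, then

$$\sin\angle(X,W)=\|X-WW^HX\|.$$

The separation of square matrices $N$ and $C$ is

$$\operatorname{sep}(N,C)=\min_{\|T\|=1}\|TN-CT\|. \tag{2.1}$$

Let $\nu\in\Lambda(N)$, and let $u$ be a unit vector with $u^HN=\nu u^H$. For $T=yu^H$ we have $TN-CT=(\nu I-C)yu^H$, and therefore $\|(\nu I-C)y\|\ge\operatorname{sep}(N,C)\|y\|$. By the triangle inequality, for every scalar $\lambda$ and every vector $y$,

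$$\|(\lambda I-C)y\|\ \ge\ \bigl(\operatorname{sep}(N,C)-|\lambda-\nu|\bigr)\,\|y\|. \tag{2.2}$$

Testing sep on matrices of rank one is a standard device (cf. [10]).

## 3. The setting

Fix a matrix $A$ of order $n$ and a pair $(L,X)$ with $AX=XL$ and $X^HX=I$, where $L$ has order $\ell$. Let $\mathcal W$ have dimension $m\ge\ell$. Let $B$, $Z$, $N$ and $\tilde X$ be as in (1.1), with $N$ of order $\ell$. Complete $Z$ to a unitary matrix $(Z\ \ Z_\perp)$, and put

$$V=WZ_\perp,\qquad C=Z_\perp^HBZ_\perp .$$

Since $BZ=ZN$, we have

$$\tilde X^HA\tilde X=N,\qquad V^HA\tilde X=0,\qquad V^HAV=C. \tag{3.1}$$

Both $N$ and $L=X^HAX$ have norm at most $\|A\|$.

Three numbers measure the quality of the subspace, of the selected Ritz values, and of the Ritz space:

$$\epsilon=\sin\angle(X,W),\qquad 
\delta=\max_{\lambda\in\Lambda(L)}\ \min_{\nu\in\Lambda(N)}|\lambda-\nu|,\qquad 
s=\sin\angle(X,\tilde X).$$

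Limits refer to a sequence of subspaces $\mathcal W$, whose dimensions may vary. If $m=\ell$, then $C$ is empty and $s=\epsilon$, and we take separations from $C$ to be infinite.

Now resolve $X$ into its components in the Ritz space, in the rest of $\mathcal W$, and orthogonal to $\mathcal W$:

$$X=\tilde XS+VP+F, \tag{3.2}$$

where $S=\tilde X^HX$, $P=V^HX$ and $F=X-WW^HX$. By definition,

$$\|F\|=\epsilon,\qquad \|VP+F\|=s .$$

Multiplying (3.2) by $V^HA$ and by $\tilde X^HA$, and using $AX=XL$ and (3.1), we obtain

$$PL-CP=V^HAF, \tag{3.3}$$

$$SL-NS=\tilde X^HA(VP+F). \tag{3.4}$$

Equation (3.3) is the one that underlies Stewart's bound [8]. It will control the Ritz space, and (3.4) will control the block $N$.

Finally, $Y=W^HX$ represents $X$ in the coordinates of $\mathcal W$. It satisfies $Y^HY=I-F^HF$, so for $\epsilon<1$ it has the orthonormalization $\hat Y=Y(Y^HY)^{-1/2}$.

## 4. The convergence of Ritz values

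The convergence theorem applies to any choice of $N$ for which $\delta\to0$. The sole purpose of this section is to show that such a choice exists whenever $\epsilon\to0$. We combine a known estimate of a singular value (cf. [4, Lemma 4.2]) with a determinant argument like that of Elsner [2].

**Proposition 4.1.** *If $\epsilon<1$, then for each $\lambda\in\Lambda(L)$ there is a $\nu\in\Lambda(B)$ with*

$$|\lambda-\nu|\le 2\|A\|\left(\frac{\epsilon}{\sqrt{1-\epsilon^2}}\right)^{1/m}.$$

*Proof.* Multiplying $X=WY+F$ by $W^HA$ gives

$$YL-BY=W^HAF. \tag{4.1}$$

If $Lc=\lambda c$ and $\|c\|=1$, then $\|(\lambda I-B)Yc\|\le\|A\|\epsilon$ and $\|Yc\|\ge\sqrt{1-\epsilon^2}$. So one singular value of $\lambda I-B$ is at most $\|A\|\epsilon/\sqrt{1-\epsilon^2}$, and the others are at most $2\|A\|$. Hence

$$\min_{\nu\in\Lambda(B)}|\lambda-\nu|^m\le|\det(\lambda I-B)|\le(2\|A\|)^m\frac{\epsilon}{\sqrt{1-\epsilon^2}}.\qquad\square$$

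For each distinct eigenvalue of $L$, pick a nearest Ritz value. Order a Schur form of $B$ so that these values occur in its leading block of order $\ell$, and take that block as $N$. Since $m\le n$, the proposition gives $\delta\to0$ as $\epsilon\to0$.

*Remark.* Jia and Stewart select Ritz values that converge to those of $L$ with the correct multiplicities. Such a selection also has $\delta\to0$, so Section 5 covers it. We will not need its existence, but their argument for it is quickly recalled. By (4.1), the matrix $E=W^HAF(Y^HY)^{-1}Y^H$ satisfies $(B+E)Y=YL$ and $\|E\|=O(\epsilon)$. Thus $\Lambda(B+E)$ contains $\Lambda(L)$ with multiplicities, and it remains to note that spectra are uniformly continuous on bounded sets of matrices of each order $m\le n$.

## 5. The convergence of Ritz pairs

We begin with the Ritz space. The following bound comes from solving (3.3) column by column, as is done in the numerical solution of Sylvester equations [1, 3].

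**Theorem 5.1.** *If $\delta<\operatorname{sep}(N,C)$, then*

$$\sin\angle(X,\tilde X)\le\left(1+\frac{\|A\|}{\operatorname{sep}(N,C)-\delta}\right)^{\ell}\epsilon. \tag{5.1}$$

*Proof.* Put $\gamma=\operatorname{sep}(N,C)-\delta$. Replacing $(L,X)$ by $(Q^HLQ,XQ)$, with $Q$ unitary, changes neither side of (5.1). By Schur's theorem we may therefore assume that $L=(l_{ij})$ is upper triangular. Write $p_j$ and $f_j$ for the columns of $P$ and $F$. Column $j$ of (3.3) reads

$$(l_{jj}I-C)\,p_j=V^HAf_j-\sum_{i<j}l_{ij}\,p_i .$$

The eigenvalue $l_{jj}$ lies within $\delta$ of an eigenvalue of $N$, and $|l_{ij}|\le\|A\|$. Hence by (2.2),

$$\gamma\|p_j\|\le\|A\|\,t_{j-1},\qquad\text{where}\quad t_j=\epsilon+\|p_1\|+\dots+\|p_j\|.$$

Thus $t_j\le(1+\|A\|/\gamma)\,t_{j-1}$. Since $t_0=\epsilon$ and $s=\|VP+F\|\le t_\ell$, the bound follows. $\square$

The *uniform separation condition* of [5] is that

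$$\operatorname{sep}(N,C)\ge\alpha>0 \tag{5.2}$$

for a constant $\alpha$ that does not depend on $\mathcal W$. Under this condition the factor in (5.1) stays bounded as $\delta\to0$. To obtain the theorem of Jia and Stewart we have only to align the bases, which we do in the usual way with a polar factor.

**Theorem 5.2.** *Suppose that $\epsilon\to0$, that $\delta\to0$, and that (5.2) holds. Then there are unitary matrices $U$, depending on $\mathcal W$, such that*

$$\|\tilde XU^H-X\|,\qquad \|UNU^H-L\|,\qquad \|ZU^H-\hat Y\|$$

*are all $O(\epsilon)$. In particular, $(UNU^H,\tilde XU^H)\to(L,X)$.*

*Proof.* As soon as $\delta\le\alpha/2$, Theorem 5.1 gives $s\le(1+2\|A\|/\alpha)^\ell\epsilon$. So $s=O(\epsilon)$.

By (3.2), $S^HS=I-(VP+F)^H(VP+F)$. Every singular value $\sigma$ of $S$ therefore satisfies $1-s^2\le\sigma^2\le\sigma\le1$. Replace these values by ones in a singular value decomposition of $S$, and call the resulting unitary matrix $U^H$. Then $\|S-U^H\|\le s^2$, and (3.2) and (3.4) give

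$$\|\tilde XU^H-X\|\le s+s^2, \tag{5.3}$$

$$\|UNU^H-L\|=\|NU^H-U^HL\|\le\|A\|\,(s+2s^2). \tag{5.4}$$

The matrix $\hat Y$ likewise arises from $Y$ by replacing its singular values by ones, so $Y^HY=I-F^HF$ gives $\|Y-\hat Y\|\le\epsilon^2$. Since $ZU^H-Y=W^H(\tilde XU^H-X)$, we get $\|ZU^H-\hat Y\|\le s+s^2+\epsilon^2$. $\square$

Now that the blocks are known to converge, we may pass from $\operatorname{sep}(N,C)$ to $\operatorname{sep}(L,C)$. Stewart's argument [8], which we repeat, then removes the exponent $\ell$.

**Corollary 5.3.** *Under the hypotheses of Theorem 5.2, $\operatorname{sep}(L,C)\ge\alpha-O(\epsilon)$. From some point in the sequence on,*

$$\sin\angle(X,\tilde X)\le\kappa\epsilon,\qquad 
\|UNU^H-L\|\le\|A\|\bigl(\kappa\epsilon+O(\epsilon^2)\bigr),$$

*where*

$$\kappa=\sqrt{1+\frac{\|A\|^2}{\operatorname{sep}(L,C)^2}}\ \le\ 1+\frac{\|A\|}{\operatorname{sep}(L,C)} .$$

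*Proof.* If $\|T\|=1$, then

$$\|TL-CT\|\ge\|(TU)N-C(TU)\|-\|UNU^H-L\|\ge\alpha-O(\epsilon),$$

which is the first assertion. Once $\operatorname{sep}(L,C)>0$, equation (3.3) gives $\|P\|\le\|A\|\epsilon/\operatorname{sep}(L,C)$. Since $V^HF=0$, we have $s^2\le\|P\|^2+\epsilon^2\le\kappa^2\epsilon^2$. The remaining bound follows from (5.4) and $s=O(\epsilon)$. $\square$

This contains [5, Corollary 5.3], in which the first-order constant is $1+2\|A\|/\operatorname{sep}(L,C)$.

## 6. Discussion

The proof of Theorem 5.2 consists of the inequality (2.2), the decomposition (3.2), a scalar recurrence, and a choice of basis. The recurrence replaces the backward perturbation of $B$, the perturbation theorem for invariant subspaces, the eigenvalue matching theorem, and the uniqueness of simple eigenspaces. These can be dropped because the argument never constructs a new eigenspace, and so never has to identify one.

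One could instead try to close the gap between Stewart's bound and the uniform separation condition by compactness. That route passes to convergent subsequences of $N$ and $C$, and invokes the continuity of eigenvalues, the continuity of sep, and Sylvester's criterion for sep to be positive. The column substitution above is itself the usual proof of that criterion. Applying it directly to (3.3) makes the limiting argument unnecessary and gives an explicit constant.

Our hypotheses are slightly weaker than those of [5]. We have not assumed that the eigenvalues of $L$ differ from the other eigenvalues of $A$, and the condition $\delta\to0$ ignores multiplicities.

Theorem 5.1 also holds for each subspace individually. It does not require $\epsilon$ to be small, and neither $m$ nor $n$ appears in it. Its constant can be pessimistic when $\ell$ is large, as Corollary 5.3 shows. Its hypothesis, however, cannot be relaxed to $\delta\le\operatorname{sep}(N,C)$, whatever finite constant is used. For $A=\operatorname{diag}(0,1)$, $W=I$, $X=e_1$ and $Z=e_2$, we have $\delta=\operatorname{sep}(N,C)=1$ and $\epsilon=0$, yet $\tilde X$ is orthogonal to $X$.
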